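# The generalized hyper Dirichlet law and its continuous limits: the strictly balanced models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conjugate prior of a hierarchical log-linear model, or generalized hyper Dirichlet law, exists whether or not the model is decomposable. We study its limit when the fictive table discretizes a fixed measure $\alpha Q$ on the unit cube and the mesh tends to zero. We treat the strictly balanced models, a non-decomposable class which contains the cycles, the rectangular lattices with both sides at least three, and the model of all two-factor interactions among three or more variables.

For these models, on uniform grids and for $Q$ with a density bounded away from zero and infinity, we prove convergence to a Dirichlet process and identify its parameter measure. If the model has $k$ generators, this measure is obtained by minimizing a Rényi divergence of order $k/(k-1)$ on a space enlarged by $k$ exponential marks. It need not satisfy the conditional independence relations of the model, and it changes with the grid. For uniform $Q$, suitable grids give any prescribed copula to two variables which share no generator. We deduce that an arbitrary hierarchical model is decomposable if and only if it has a grid-independent limit for every $Q$ equivalent to the product of its marginals.

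MSC: 60G57; 62F15; 62H17; 60F05.

Keywords: hyper Dirichlet laws; Dirichlet processes; non-decomposable models; Rényi divergence; weak convergence.

## 1 Introduction

Hyper Dirichlet laws were introduced by Dawid and Lauritzen [3] as priors for contingency tables which are Markov with respect to a decomposable graph. One prescribes a fictive table $\alpha Q$, where the probability $Q$ is a prior guess and $\alpha>0$ is its weight. Each clique marginal receives the Dirichlet law given by the corresponding marginal of $\alpha Q$, and these pieces are glued along the separators.

Asci, Nappo and Piccioni [2] carried this construction to continuous sample spaces for a graph with two cliques, using the Dirichlet processes of Ferguson [5]. Under a continuity assumption, they proved that their process is the limit of the hyper Dirichlet laws of the discretized fictive tables. When the marginal on the separator has no atoms, the limit is an ordinary Dirichlet process, centered at the Markov distribution with the clique marginals of $Q$. Heinz [6] gave sufficient conditions for a Dirichlet process to be hyper Markov on a general decomposable graph.

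Without decomposability the gluing is impossible, but the discrete half of this picture survives. The conjugate prior of Diaconis and Ylvisaker [4] exists for every hierarchical log-linear model, and Massam, Liu and Dobra [13] showed that it generalizes the hyper Dirichlet law. The theorem of [2] therefore suggests how to define a hyper Dirichlet process on a cycle or a lattice: discretize, take the conjugate prior, and pass to the limit. If $Q$ has a density which factorizes according to the model, one would expect to obtain the Dirichlet process with parameter measure $\alpha Q$.

We determine the limit for a class of non-decomposable models, which we call strictly balanced, and find that this expectation is wrong. Suppose that the grids are uniform and that the density of $Q$ is bounded away from zero and infinity. Our main theorem states that the limit is a Dirichlet process with parameter measure $\alpha R$, where $R$ is given by a strictly convex variational problem. The measure $R$ agrees with $Q$ on each of the $k$ generators. It is selected by a Rényi divergence of order $k/(k-1)$, in a problem where each generator carries an auxiliary exponential variable. We know of no earlier identification of this limit for models of this kind.

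The variational problem is not invariant under changes of coordinates, so the limit remembers the grid. On the four-cycle with uniform $Q$, for instance, one can choose grids with vanishing mesh so that the limiting prior predictive law of two opposite variables is any given copula. We also prove that the grid independence found in [2] characterizes decomposability among all hierarchical models, when it is required for every $Q$ equivalent to the product of its marginals. Atoms are allowed in this last statement, as they are in [2].

Several ideas in the proof have earlier sources. We replace a sum of exponentials by its largest term, as Letac and Massam [11] do for a fixed table when $\alpha\to0$. We then use a form of the independence property behind Bayesian iterative proportional fitting (Piccioni [14]). The local analysis follows the spirit of the cavity method for random matchings [1, 12]. The relevant scale is analogous to that of the boundary layer of the metric polytope [8], and to the critical regime for subgraph avoidance, where variational formulas were recently proved in [7, 9]. We use no result from these last five papers.

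We do not determine the limit for every non-decomposable model. Outside the strictly balanced class, different families of generators can act on different scales, and a more elaborate description seems to be needed.

Section 2 recalls the discrete laws and defines $R$. Section 3 studies an auxiliary random table and describes it near its minimum. Section 4 locates this minimum and proves the main theorem. Section 5 deals with general grids and with decomposability.

## 2 The generalized hyper Dirichlet law and the limiting parameter measure

Let $V=\{1,\dots,d\}$ be the set of variables. A hierarchical model is specified by its generators $C_1,\dots,C_k$. These are subsets of $V$ which cover $V$, none being contained in another. We write $J=\{1,\dots,k\}$ and $C_S=\bigcup_{j\in S}C_j$ for $S\subset J$. The model is *decomposable* if its generators are the cliques of a graph with no chordless cycle of length four or more [10].

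Let $L=\prod_{v\in V}L_v$ be a finite set, and let $\mathcal M$ be the linear space of the functions on $L$ of the form $\sum_j\theta_j(x_{C_j})$. Given $\alpha>0$ and a strictly positive probability $Q$ on $L$, draw $\theta\in\mathcal M$ with density proportional to

$$\exp\Big\{\alpha\langle Q,\theta\rangle-\sum_{x\in L}e^{\theta(x)}\Big\},\qquad \langle Q,\theta\rangle=\sum_xQ(x)\theta(x).\tag{1}$$

Put $\mu(x)=e^{\theta(x)}$. The law of $G=\mu/\mu(L)$ is the *generalized hyper Dirichlet law* with fictive table $\alpha Q$. To recover its usual form [13], write $\mathcal M=\mathcal M_0\oplus\mathbb R$, where $\mathcal M_0=\{\theta\in\mathcal M:\langle Q,\theta\rangle=0\}$, and integrate out the constant:

$$\int_{\mathbb R}\exp\Big\{\alpha t-\sum_xe^{\theta(x)+t}\Big\}dt=\Gamma(\alpha)\Big(\sum_xe^{\theta(x)}\Big)^{-\alpha}.\tag{2}$$

Now let $Q$ be a probability on $[0,1]^V$ which is equivalent to the product of its one-dimensional marginals. A *grid* is a product of finite partitions of $[0,1]$ into intervals, and its *mesh* is the largest length of an interval. After the intervals of null marginal mass are discarded, $Q$ gives a strictly positive table. We regard the corresponding $G$ as a random distribution on the cube, by spreading the mass of each cell inside that cell. How this is done is irrelevant to weak limits when the mesh vanishes.

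Along a sequence of grids, with $\alpha$ and $Q$ fixed, we obtain the *discrete approximations* $G^{(n)}$. Their convergence is always meant in law, for the weak topology. The law of the Dirichlet process with parameter measure $\varphi$ is denoted by $DI(\varphi)$.

For $S\subset J$ with $|S|\ge2$ define

$$\gamma(S)=\frac{\sum_{j\in S}|C_j|-|C_S|}{|S|-1},\qquad \gamma=\gamma(J).$$

We call the model *strictly balanced* if

a) $k\geq3$ and each variable belongs to at least two generators;

b) $\gamma(S)<\gamma$ whenever $2\le|S|<k$.

By a), such a model is not decomposable. Since $(k-1)\gamma=(k-2)\gamma(J\setminus\{j\})+|C_j|$, it satisfies

$$0<\gamma<|C_j|,\qquad j\in J.\tag{3}$$

**Remark 1** If all generators have $r$ elements, b) says that the ratio $(|S|-1)/(|C_S|-r)$ is maximized only by $S=J$. For $r=2$ this is the usual notion of a strictly 2-balanced graph. The following models are strictly balanced.

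- Every cycle, since its proper subgraphs are forests and have ratio at most $1$.
- The model of all $r$-factor interactions, $2\le r<d$, by the strict convexity of $v\mapsto\binom vr$ for $v\geq r$.
- The nearest neighbor model on an $a\times b$ lattice with $a,b\ge3$. A set $S$ of edges meeting $a'$ rows and $b'$ columns has $|S|\le2|C_S|-a'-b'$, so its ratio is at most $2-(a'+b'-3)/(a'b'-2)$. This bound is largest only at $(a',b')=(a,b)$, where it is attained only by $S=J$.
- Every wheel, since adding a common variable to all generators increases each $\gamma(S)$ by $1$.

Suppose that $Q$ has a density $q$, with $q$ and $1/q$ bounded, and let $q_j$ be its marginal density on $C_j$. On $[0,1]^V\times\mathbb R_+^k$ consider the finite measure

$$\pi(dx,d\xi)=\prod_{j\in J}q_j(x_{C_j})e^{-\xi_j}\;dx\,d\xi .$$

A function $\rho(x,\xi)\ge0$ is *admissible* if, for every $j$, the marginal of $\rho\pi$ on $(x_{C_j},\xi_j)$ has density $q_j(x_{C_j})\,\xi_je^{-\xi_j}$.

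**Proposition 2** *Let $p=k/(k-1)$. There is an admissible function $\rho^*$, unique up to null sets, which minimizes $\int\rho^p\,d\pi$. The measure*

$$R(dx)=\int_{\xi\in\mathbb R^k_+}\rho^*(x,\xi)\,\pi(dx,d\xi)\tag{4}$$

*is a probability with the same marginals as $Q$ on $C_1,\dots,C_k$.*

**Proof.** The admissible functions in $L^p(\pi)$ form a closed convex set, which contains $q\prod_j(\xi_j/q_j)$. Since $L^p(\pi)$ is uniformly convex, this set has a unique element of least norm. The last assertion follows from admissibility. ■

Thus $\rho^*\pi$ minimizes the Rényi divergence of order $p$ from $\pi$ under the marginal constraints. Had we used the Kullback–Leibler divergence, we would have obtained $R=Q$ whenever $q$ factorizes over the generators.

## 3 Lowering and raising the slices of a random table

In this section and the next, the model is strictly balanced, $q$ and $1/q$ are bounded, and the grid is uniform. Thus $L=\{1,\dots,n\}^V$ with $n\geq 2$, and $Q(x)$ is the mass of the cell with upper corner $x/n$. The letter $c$ denotes constants independent of $n$. Tightness, uniform integrability and the phrase "with high probability" refer to $n\to\infty$.

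The *slice of type $j$* through $x$ is $[x]_j=\{y\in L:y_{C_j}=x_{C_j}\}$. We put $[x]_S=\bigcap_{j\in S}[x]_j$, so that $[x]_\emptyset=L$ and $[x]_J=\{x\}$. For a slice $a$ of type $j$ let

$$N=n^\gamma,\qquad \epsilon_a=NQ(a),\qquad w_a=n^{|C_j|}Q(a),\qquad w(x)=\prod_{i\in J}w_{[x]_i}.$$

The numbers $w_a$ are bounded away from zero and infinity, and $\max_a\epsilon_a\to0$ by (3). The scale $N$ is chosen so that

$$Q([x]_j)\prod_{i\ne j}\epsilon_{[x]_i}=n^{-d}w(x).\tag{5}$$

Fix any sequence of functions $b=b_n$ on $L$ whose supremum norm $\|b\|$ tends to zero. Let $H$ be a random table with density proportional to

$$e^{-N\langle Q,H\rangle}\quad\text{on}\quad\mathcal K=\{H\in b+\mathcal M:H\ge0\}.\tag{6}$$

We shall see that the limit of $G^{(n)}$ is determined by the position of the minimum of $H$.

Write $m_A=\min_AH$, with $m_\emptyset=\infty$. The minimizer $x^*(A)$ in a nonempty set $A$ is almost surely unique, because $\mathcal M$ separates points. For $S\neq\emptyset$ define

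$$W_S(x)=\sum_{j\in S}m_{[x]_j}-m_{[x]_S},\qquad U(x)=W_J(x)=\sum_{j\in J}m_{[x]_j}-H(x).$$

Finally, let $X$ be a uniform point of $L$, independent of $H$.

**Lemma 3** *Let $a$ range over the slices of one type. The minima $m_a$ are independent exponential variables with rates $\epsilon_a$, and they are independent of $H-\sum_am_a1_a$.*

**Proof.** Condition on the class of $H$ modulo the span of the functions $1_a$. This class is represented by $H-\sum_am_a1_a$. The $m_a$ are affine coordinates on it, the constraint reads $m_a\ge0$, and the density is proportional to $\exp(-\sum_a\epsilon_am_a)$. ■

Given $x$, a set $S\subset J$ and levels $\sigma=(\sigma_i)_{i\in S}$, we *lower* the corresponding slices through $x$ by forming

$$H^\sigma=H-\sum_{i\in S}(m_{[x]_i}-\sigma_i)1_{[x]_i}.\tag{7}$$

If $\sigma_i\le m_{[x]_i}$ for all $i\in S$, then for every $A\subset L$

$$\min_AH^\sigma=\min_{I\subset S}\Big\{m_{A\cap[x]_I}-\sum_{i\in I}(m_{[x]_i}-\sigma_i)\Big\}.\tag{8}$$

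When $A=[x]_h$ with $h\notin I$, the term of index $I$ equals

$$m_A-W_{I\cup\{h\}}(x)+\sigma(I),\qquad\text{where }\sigma(I)=\sum_{i\in I}\sigma_i.\tag{9}$$

The next lemma is where condition b) enters. It says that the $k$ slices through a typical point obstruct one another only when all of them are involved.

**Lemma 4** *For $\emptyset\neq S\ne J$, the positive part $W_S(X)_+$ tends to zero in probability. Moreover $U(X)_+$ is uniformly integrable and $E|U(X)|\le c$.*

**Proof.** We first show that, for $t>0$ and every $S\neq\emptyset$,

$$P(W_S(X)>t)\le c\sum_{T\subset S,\ |T|\ge2}\big(n^{\gamma(T)-\gamma}/t\big)^{|T|-1}.\tag{10}$$

If $W_S(x)>t$, there is a minimal nonempty $T\subset S$ with $W_T(x)>(2k)^{|T|-k}t$, and necessarily $|T|\ge2$. With $\ell=(2k)^{|T|-1-k}t$, it is therefore enough to bound the probability of

$$\mathcal B=\{W_T(x)>2k\ell,\ \ W_I(x)\le\ell\text{ for }\emptyset\ne I\subsetneq T\}.$$

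Since $W_T(x)\le W_{T\setminus\{i\}}(x)+m_{[x]_i}$, on $\mathcal B$ we have $m_{[x]_i}>2\ell$ for all $i\in T$.

Fix $j\in T$. Starting from $H\in\mathcal B$, lower the slices $[x]_i$, $i\in T\setminus\{j\}$, one at a time. The level $\sigma_i$ is drawn independently from the law of $m_{[x]_i}$ conditioned on $[\ell,2\ell]$. By (8) and (9), the minimum on each of these slices is not changed by the steps preceding its own. Hence each step just replaces the current minimum on a slice $a$ by a fresh value. By Lemma 3, it sends a measure bounded by $\kappa P$ and carried by $\{m_a>2\ell\}$ to a measure bounded by

$$\kappa\,\frac{P(m_a>2\ell)}{P(\ell\le m_a\le2\ell)}\,P=\frac{\kappa}{e^{\epsilon_a\ell}-1}\,P\le\frac{\kappa}{\epsilon_a\ell}\,P .$$

After the last step, consider (8) with $A=[x]_j$. The term $I=T\setminus\{j\}$ is smaller than $m_A$, and every other term is at least $m_A$. So the final table attains its minimum over $[x]_j$ inside $[x]_T$, and

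$$P(\mathcal B)\le P\big(x^*([x]_j)\in[x]_T\big)\prod_{i\in T\setminus\{j\}}(\epsilon_{[x]_i}\ell)^{-1}.$$

The probability on the right has average $n^{|C_j|-|C_T|}$ over $x$, and $\epsilon_{[x]_i}^{-1}\le c\,n^{|C_i|-\gamma}$. This proves (10), and with it the first assertion.

For $S=J$ and $t\ge1$, (10) gives $P(U(X)>t)\le c(t^{-2}+n^{-\eta}t^{-1})$ for some $\eta>0$. We use this bound for $t\le n^{d+1}$. For larger $t$ we use the fact that $U(X)$ is at most a sum of $k$ exponential variables with means at most $cn^d$. We obtain $\limsup_nE(U(X)-M)_+\le c/M$ for $M\geq1$, which gives the uniform integrability.

It remains to bound the mean from below. Let $D=\dim\mathcal M$ and $H_0=b+\|b\|\in\mathcal K$. Since $\mathcal K-H_0$ is convex and contains the origin, the function

$$\lambda\mapsto\lambda^D\int_{\mathcal K-H_0}e^{-\lambda N\langle Q,h\rangle}dh=\int_{\lambda(\mathcal K-H_0)}e^{-N\langle Q,h\rangle}dh$$

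is nondecreasing. Differentiation at $\lambda=1$ gives $NE\langle Q,H\rangle\le D+2N\|b\|$. On the other hand, the sum of $\epsilon_aEm_a$ over the slices of all types is the number of slices, which is at least $D$. Therefore $E\langle Q,U\rangle\ge-2\|b\|$. As $Q$ is comparable to the uniform distribution, $E|U(X)|\le c$. ■

We now ask how much the minimum on a slice increases when the other slices through its minimizer are deleted. Put

$$m_j^\circ(x)=\min\Big\{H(y):y\in[x]_j\setminus\bigcup_{i\ne j}[x]_i\Big\}.$$

The set on the right is nonempty, because no $C_i$ with $i\neq j$ is contained in $C_j$. For a slice $a$ of type $j$, let $\Delta_a=m_j^\circ(x^*(a))-m_a$.

**Lemma 5** *For each $j$, the variables $\Delta_{[X]_j}$ are tight.*

**Proof.** Fix a slice $a$ of type $j$. For $i\ne j$, let $D_iH$ be the table obtained by *raising* $H$ on the slice $a'=[x^*(a)]_i$ by a fresh exponential amount of rate $\epsilon_{a'}$. We compute its law.

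Let $a'$ range over the slices of type $i$, and condition on $H'=H-\sum_{a'}m_{a'}1_{a'}$. With $\beta_{a'}=\min_{a\cap a'}H'$ we have $m_a=\min_{a'}(\beta_{a'}+m_{a'})$. By Lemma 3,

$$P(m_a>s\mid H')=e^{-\Theta(s)},\qquad\Theta(s)=\sum_{a'}\epsilon_{a'}(s-\beta_{a'})_+ .$$

A given table arises by raising $a'$ exactly when the former minimum on $a'$ was some $u\geq 0$ with $u<m_a-\beta_{a'}$, where $m_a$ refers to the given table. The contribution of this move, relative to the density of the table under $P$, is $\epsilon_{a'}\,du$. Hence the law of $D_iH$ has density $\Theta(m_a)$ with respect to that of $H$. This density is a standard exponential variable, so the Cauchy–Schwarz inequality gives

$$Ef(D_iH)\le\big(2Ef(H)\big)^{1/2},\qquad0\le f\le1.\tag{11}$$

Now take $a=[X]_j$. For all words $\tau$ of length at most $k-1$ in the letters $i\ne j$, construct the iterates $D_\tau H$, each from the one indexed by its predecessor. By Lemma 4 and repeated use of (11), the value of $U(X)$ computed for $D_\tau H$ is tight.

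When slices are raised, the minimum on each $[X]_h$ increases by at least the amount added on that slice, and $H(X)$ increases by the sum of these amounts. No slice of type $j$ is raised. So the increase of $m_a$ is at most the increase of $U(X)$, and

$$\Delta^*=\max_\tau\big(\min_aD_\tau H-m_a\big)$$

is tight. All the added amounts tend to infinity in probability, so with high probability they all exceed $\Delta^*$. In that case the minimizer of $D_\tau H$ in $a$ lies in none of the slices raised along $\tau$.

Let $x=x^*(a)$ and start from the empty word. As long as the current minimizer in $a$ lies in some $[x]_i$ with $i\ne j$, apply $D_i$, which raises $[x]_i$. No letter can be used twice. After at most $k-1$ steps the minimizer $y$ lies outside all these slices, and $m_j^\circ(x)\le H(y)\le m_a+\Delta^*$. ■

We can now describe the table as seen from the minimizer of a slice. Define a probability on pairs $(H,x)$ by

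$$\widehat P_j(dH,x)=Q([x]_j)\,1\{x=x^*([x]_j)\}\,P(dH),$$

and write $\widehat E_j$ for its expectation. By Lemma 3, the smallest of the minima of type $j$ occurs on $a$ with probability $Q(a)$, independently of the minimizers inside the slices. Thus the law of $x$ under $\widehat P_j$ is the law of $x^*(L)$.

Let $\Sigma(u)=\{\sigma\in\mathbb R_+^{J\setminus\{j\}}:\sum_i\sigma_i<u\}$. The volume of this simplex is

$$\phi(u)=u_+^{k-1}/(k-1)! .$$

**Proposition 6** *Fix $j$, and let $H^\sigma$ be given by (7) with $x=X$ and $S=J\setminus\{j\}$. Then*

$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{|f|\le1}\Big|\widehat E_jf(H,x)-E\Big[w(X)1\{U(X)\le M\}\int_{\Sigma(U(X))}f(H^\sigma,X)\,d\sigma\Big]\Big|=0,$$

*where $f$ ranges over the measurable functions on $\mathbb R^L\times L$.*

**Proof.** For a given $x$ define

$$H^\circ=H-\sum_{i\in J}m_i^\circ(x)1_{[x]_i},\qquad U^\circ=-H^\circ(x),\qquad\omega=\max_{y\ne x}(-H^\circ(y)).$$

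These do not change when multiples of the functions $1_{[x]_i}$ are added to $H$. Also $H^\circ\ge0$ at every point lying in at most one of the slices $[x]_i$.

Take first $x=X$. For $i\ne h$ we have $P(x^*([X]_i)\in[X]_h)\le1/n$. So with high probability $m_i^\circ(X)=m_{[X]_i}$ for all $i$. On this event $U^\circ=U(X)$ and $0\le\omega\le\max_{S\ne J}W_S(X)$. By Lemma 4, $\omega\to0$ in probability under $P$.

Next we show that $U^\circ$ is tight under $\widehat P_j$. Put $\widetilde H=H-m_{[x]_j}1_{[x]_j}$. For fixed $n$, Lemma 3 shows that the law of $\widetilde H$ under $\widehat P_j$ is the weak limit, as $\delta\downarrow0$, of the law of $H$ given $m_L\le\delta$. Moreover $x$ is almost surely the only zero of $\widetilde H$. Hence the law of $(\widetilde H,x)$ does not depend on $j$.

Let $\widetilde m_i$ be the value of $m_i^\circ(x)$ for $\widetilde H$. Under $\widehat P_i$ it equals $\Delta_{[x]_i}$, which is tight by Lemma 5. So every $\widetilde m_i$ is tight under $\widehat P_j$ as well. From $H^\circ=\widetilde H-\sum_i\widetilde m_i1_{[x]_i}$ we conclude that, under $\widehat P_j$, the variable $U^\circ=\sum_i\widetilde m_i$ is tight and $\omega\le U^\circ$.

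Now fix $M$ and $x$, and condition under $P$ on a value of $H^\circ$ with $\max(U^\circ,\omega)\le M$. The variables $\sigma_i=m_i^\circ(x)$, $i\in J$, are then independent exponentials with rates $\epsilon_{[x]_i}$, conditioned on $H^\circ+\sum_i\sigma_i1_{[x]_i}\ge0$. This condition holds when all $\sigma_i\ge M$, so it has probability $1-o(1)$, uniformly.

The event $x=x^*([x]_j)$ implies $H(x)<\sigma_j$, that is $(\sigma_i)_{i\ne j}\in\Sigma(U^\circ)$. On this simplex the exponential density is $(1-o(1))\prod_{i\ne j}\epsilon_{[x]_i}$. Using (5), we get for each $\delta>0$

$$\widehat P_j(U^\circ\le M,\ \omega>\delta)\le cM^{k-1}P(\omega>\delta)\to0 .$$

Conversely, suppose that $\omega\le\delta$, that $(\sigma_i)_{i\ne j}\in\Sigma(U^\circ)$ has all its coordinates above $\delta$, and that $\sigma_j>M$. The function $H^\circ+\sum_{i\ne j}\sigma_i1_{[x]_i}$ is then nonnegative off $x$, and its value at $x$ lies in $[-M,0)$. Adding $\sigma_j1_{[x]_j}$ gives a nonnegative table with $x=x^*([x]_j)$. The values of $\sigma$ excluded here contribute at most $c\delta M^{k-2}+o(1)$. Letting $\delta\downarrow0$, we obtain, uniformly in $f$,

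$$\widehat E_j[f;U^\circ\le M]=E\Big[w(X)1\{U^\circ\le M\}\int_{\Sigma(U^\circ)}f\Big(H^\circ+m_j^\circ(X)1_{[X]_j}+\sum_{i\ne j}\sigma_i1_{[X]_i},X\Big)d\sigma\Big]+o(1).$$

Here we have also used that the conditional law of $m_j^\circ$ is within $o(1)$ of the exponential law in total variation. With high probability $U^\circ=U(X)$ and the table inside $f$ is $H^\sigma$. The tightness of $U^\circ$ under $\widehat P_j$ completes the proof. ■

## 4 Convergence of the discrete approximations

Choose $M_n\to\infty$ so slowly that the supremum in Proposition 6, with $M=M_n$, tends to zero for each $j$. Define

$$\rho_n(x)=\phi(U(x))\,1\{U(x)\le M_n\}.$$

Take $f=1$ in Proposition 6, once with $M_n$ and once with a fixed $M$, and subtract. This shows that $\rho_n(X)$ is uniformly integrable. For a slice $a$ and $s\ge0$ put

$$\Lambda_a(s)=\frac1{|a|}\sum_{y\in a}\frac{w(y)}{w_a}\,\phi(U(y)-s)\,1\{U(y)\le M_n\},\qquad\xi_a=\Lambda_a(0).\tag{12}$$

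The variables $\xi_a$ will become the exponential marks of Section 2.

**Lemma 7** *Fix $l\in J$ and let $X'$ be a uniform point of $[X]_l$. The $2k-1$ variables $\xi_{[X]_i}$, $i\in J$, and $\xi_{[X']_i}$, $i\ne l$, converge in law, jointly with $(X/n,X'/n)$, to independent standard exponential variables which are independent of the two limiting points.*

**Proof.** Let $a$ be one of the $2k-1$ listed slices, of type $j$ say, and let $Z$ be a uniform point of $a$. Adjoin a vector $\sigma$ by means of the measure

$$dP^*=\frac{w(Z)}{w_a}\,1\{U(Z)\le M_n\}\,1\{\sigma\in\Sigma(U(Z))\}\,d\sigma\,dP .$$

Let $H^\sigma$ be obtained by lowering the slices $[Z]_i$, $i\ne j$, and put $s=U(Z)-\sum_i\sigma_i$. The measure $P^*$ has three properties.

i) Its marginal on $(H,X,X',Z)$ has a density bounded by $c\rho_n(Z)$. By uniform integrability, events of small $P$-probability have small $P^*$-measure.

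ii) Its marginal on $(H^\sigma,X,X')$ is within $o(1)$, in total variation, of the law of $(H,X,X')$ under $P$. Indeed, for a bounded function $F(H,X,X')$, apply Proposition 6 with $f(H,x)$ equal to $w_{[x]_j}^{-1}$ times the average of $F$ over $(X,X')$ given $a=[x]_j$.

iii) Given $(H,X,X')$, the mass of $\{s>u\}$ is $\Lambda_a(u)$. Since $\Lambda_a$ decreases continuously to zero, $\Lambda_a(s)$ is distributed according to Lebesgue measure on $[0,\xi_a]$.

Let $\tilde a$ be any slice in the list. Put $\tilde s=s$ if $\tilde a$ is the entry $a$, and $\tilde s=0$ otherwise. We claim that, in $P^*$-probability,

$$\xi_{\tilde a}(H^\sigma)-\Lambda_{\tilde a}(\tilde s)\to0,\tag{13}$$

where $\Lambda_{\tilde a}$ is computed for $H$.

Let $Y$ be a uniform point of $\tilde a$. The points $Y$ and $Z$ are uniform, coincide on a deterministic set $B\subset C_j$ of coordinates, and are otherwise independent. Moreover $B=C_j$ exactly when $\tilde a$ is the entry $a$. By i), we may assume that $Y$ and $Z$ differ in every coordinate outside $B$. We may also assume that $\sigma_i\le U(Z)\le m_{[Z]_i}$, since $U(Z)$ is tight and the minima tend to infinity. No $C_i$ with $i\ne j$ is contained in $B$, so $H^\sigma(Y)=H(Y)$.

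Apply (8) to $A=[Y]_h$. A nonempty $I\subset J\setminus\{j\}$ gives a finite term only if $C_h\cap C_I\subset B$, which forces $h\notin I$. The point $Z'$ which equals $Y$ on $C_h$ and $Z$ elsewhere is uniform and independent of $H$ under $P$. By (9), the term is

$$m_A-W_{I\cup\{h\}}(Z')+\sigma(I).$$

If $I\cup\{h\}\ne J$, this is at least $m_A-o(1)$ in probability, by Lemma 4 and i). If $I\cup\{h\}=J$, then $h=j$ and $C_I=V$, so $B=C_j$. This case occurs exactly when $\tilde a$ is the entry $a$, and the term is then $m_A-s$. Summing over $h$ gives

$$U(Y;H^\sigma)-\big(U(Y;H)-\tilde s\big)\to0\quad\text{in }P^*\text{-probability}.$$

The two quantities in (13) are averages over $Y$, as in (12). If $\phi$ is replaced by $\min(\phi,M)$ in both, their difference tends to zero by the last display and the tightness of $U(Y;H)$. This truncation changes each of them by at most $c$ times the average of $(\rho_n(Y)-M)_+$ over $\tilde a$, computed for $H^\sigma$ and for $H$ respectively. By uniform integrability, ii) and i), these errors are small in probability when $M$ is large. This proves (13).

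Finally, let $\Phi$ be the product of a bounded continuous function of $(X/n,X'/n)$ and of factors $e^{-\tilde\lambda\xi_{\tilde a}}$, with $\tilde\lambda\geq0$, for entries $\tilde a$ other than $a$. For $\lambda>0$, we use ii), (13) and iii) in turn to get

$$E\big[\Phi e^{-\lambda\xi_a}\big]=E\Big[\Phi\int_0^{\xi_a}e^{-\lambda u}du\Big]+o(1).$$

This says that $E[\Phi e^{-\lambda\xi_a}]=(1+\lambda)^{-1}E\Phi+o(1)$. Removing the entries one at a time gives the required joint Laplace transform. ■

**Proposition 8** *The law of $x^*(L)/n$ converges weakly to $R$.*

**Proof.** For $\emptyset\ne T\subset J$, let $U_T(x)$ be the average of $U$ over the points which agree with $x$ on $\bigcap_{j\in T}C_j$. If $A_j$ denotes averaging over the slices of type $j$, the operators $A_j$ commute and $\prod_j(\mathrm{Id}-A_j)$ annihilates $\mathcal M$. Since $U+b\in\mathcal M$,

$$U=\sum_T(-1)^{|T|-1}U_T+O(\|b\|).$$

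By Lemma 4, $E|U_T(X)|\le c$. Hence every subsequence has a further subsequence along which

$$\big(X/n,\ (\xi_{[X]_j})_j,\ (U_T(X))_T\big)\Longrightarrow\big(\bar X,\ (\xi_j)_j,\ (u_T)_T\big).$$

Here $\bar X$ is uniform on the cube, the $\xi_j$ are independent standard exponentials independent of $\bar X$, and each $u_T$ is integrable. Put

$$u=\sum_T(-1)^{|T|-1}u_T,\qquad\rho=\phi(u),\qquad\bar q_j=q_j(\bar X_{C_j}),\qquad\bar w=\prod_j\bar q_j .$$

These are the joint limits of $U(X)$, $\rho_n(X)$, $w_{[X]_j}$ and $w(X)$. For the last two, approximate $q_j$ in $L^1$ by continuous functions.

Let $\zeta_j=(\bar X_{C_j},\xi_j,(u_T)_{T\ni j})$. Its counterpart for finite $n$ depends only on $H$ and $[X]_j$. Definition (12) and uniform integrability therefore give

$$E[\bar w\rho\mid\zeta_j]=\bar q_j\xi_j .\tag{14}$$

We also claim that

$$\big(\bar X_{V\setminus C_j},(\xi_i)_{i\ne j}\big)\ \text{ is independent of }\ \zeta_j.\tag{15}$$

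Indeed, take a bounded continuous function of the vector on the left, with mean zero, and let $\psi(x)$ be its value at $(x_{V\setminus C_j}/n,(\xi_{[x]_i})_{i\ne j})$. Lemma 7 with $l=j$ gives $E[\psi(X)\psi(X')]\to0$. This means that $E[\psi(X)\mid H,[X]_j]\to0$ in $L^2$, which implies (15).

By (15) and the admissibility of $\rho^*$, identity (14) also holds with $\rho^*=\rho^*(\bar X,\xi)$ in place of $\rho$. We want to multiply both identities by the terms of $u$, so we check integrability.

If $j\in T$ and $|T|\ge2$, then $\xi_j$ is independent of $u_T$, by (15) applied to another index of $T$. Hence $E\xi_j|u_T|<\infty$. For $T=\{j\}$, Jensen's inequality gives

$$U_{\{j\}}(X)\le c\,\xi_{[X]_j}^{1/(k-1)}+A_j\big(U1\{U>M_n\}\big)(X).$$

The last term tends to zero in mean by Lemma 4. So $u_{\{j\}}\le c\,\xi_j^{1/(k-1)}$, and $E\xi_j(u_{\{j\}})_+<\infty$. Since the singletons enter $u$ with a plus sign, we may sum over $T$ and obtain

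$$E[\bar w\rho u]=E[\bar w\rho^*u]<\infty .$$

Now $u_+$ is a constant multiple of $\rho^{p-1}$, and $\rho u=\rho u_+$. It follows that $E[\bar w\rho^p]$ is finite and at most $E[\bar w\rho^*\rho^{p-1}]$. By Hölder's inequality,

$$E[\bar w\rho^p]\le E[\bar w(\rho^*)^p]=\int(\rho^*)^pd\pi .$$

The function $\bar\rho=E[\rho\mid\bar X,\xi]$ is admissible by (14), and $\int\bar\rho^{\,p}d\pi\le E[\bar w\rho^p]$ by Jensen's inequality. Proposition 2 forces $\bar\rho=\rho^*$.

For a continuous function $g$, Proposition 6 now gives

$$Eg(x^*(L)/n)=E[w(X)\rho_n(X)g(X/n)]+o(1)\to E[\bar w\rho^*g(\bar X)]=\int g\,dR .$$

The limit does not depend on the subsequence, so the whole sequence converges. ■

Proposition 8 holds for every vanishing perturbation $b$. This allows us to pass from a single point to the whole random distribution.

**Theorem 9** *Consider a strictly balanced model. Let $\alpha>0$, and let $Q$ have a density $q$ on $[0,1]^V$ with $q$ and $1/q$ bounded. Then the discrete approximations $G^{(n)}$ on the uniform grids converge in law to $DI(\alpha R)$, where $R$ is defined by (4).*

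**Proof.** Let $f\ge0$ be continuous on the cube and put $g=\log(1+f)$. We regard $g$ also as a function on $L$, through $x\mapsto x/n$. Define

$$F_n(s)=\log\int_{\mathcal M}\exp\Big\{\alpha\langle Q,\theta\rangle-\sum_xe^{\theta(x)+sg(x)}\Big\}d\theta .$$

The integrand is log-concave in $(\theta,s)$. Marginals of log-concave functions are log-concave (Prékopa [15]), so $F_n$ is concave.

Integrate out the constant by (2). A sum of $n^d$ positive terms lies between its largest term and $n^d$ times that term. The substitution $\theta=-Nh/\alpha$ then gives, uniformly in $s$,

$$F_n(s)-F_n(0)=\Psi_n(s)-\Psi_n(0)+O(\log n),$$

where

$$\Psi_n(s)=\log\int_{\mathcal M_0}\exp\Big\{N\min_L\big(h-\alpha sg/N\big)\Big\}dh .$$

Consider (6) with $b=-\alpha sg/N$, and write $H=b+h+t$ with $h\in\mathcal M_0$ and $t\in\mathbb R$. Integrating over $t\ge-\min_L(h+b)$ shows that the density of $h$ is proportional to the integrand of $\Psi_n(s)$. Hence

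$$\Psi_n'(s)=-\alpha\,Eg(x^*(L)).$$

For $|s|\le\sqrt N$ we have $\|b\|\le c/\sqrt N$. Since Proposition 8 applies to every vanishing sequence $b_n$, it gives $\Psi_n'(s)\to-\alpha\int g\,dR$ uniformly on this interval. Also $\log n=o(\sqrt N)$ by (3). By concavity,

$$\frac{F_n(\sqrt N)-F_n(0)}{\sqrt N}\le F_n(1)-F_n(0)\le\frac{F_n(0)-F_n(-\sqrt N)}{\sqrt N},$$

and both outer terms tend to $-\alpha\int g\,dR$.

Let $\mu_n=\sum_xe^{\theta(x)}\delta_{x/n}$, with $\theta$ drawn from (1). We have proved that

$$E\exp\Big\{-\int f\,d\mu_n\Big\}=e^{F_n(1)-F_n(0)}\to\exp\Big\{-\alpha\int\log(1+f)\,dR\Big\}.\tag{16}$$

The right-hand side is the Laplace functional of the gamma process with parameter measure $\alpha R$. Therefore $\mu_n$ converges in law to that process. Normalization is continuous at nonzero measures, and it turns the gamma process into the Dirichlet process [5]. ■

## 5 More general grids and the role of decomposability

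Keep a strictly balanced model, and let $Q$ be Lebesgue measure. On uniform grids $R=Q$, because the variational problem is invariant under translations modulo $1$ and has a unique solution. We now change the grids.

Choose strictly positive step functions $\beta_v$ on $[0,1]$, and put $\beta(x)=\prod_v\beta_v(x_v)$. Let $d_v\ge2$ be the number of generators containing $v$, and let $\lambda_v$ be the probability density proportional to $\beta_v^{(k-1)/(d_v-1)}$. Cut the axis $v$ into $n$ intervals of equal $\lambda_v$-mass.

The distribution functions of the $\lambda_v$ define a homeomorphism of the cube. It sends this grid to the uniform one, and Lebesgue measure to a product measure to which Theorem 9 applies. In the original coordinates, $\pi$ has density $\prod_v\lambda_v^{1-d_v}\prod_je^{-\xi_j}$. Write $\rho\pi=h(x,\xi)\prod_je^{-\xi_j}dx\,d\xi$. The quantity to be minimized is then a constant multiple of

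$$\int\beta(x)\,h(x,\xi)^p\prod_je^{-\xi_j}\,dx\,d\xi .$$

The limit along these grids is $DI(\alpha R_\beta)$, where $R_\beta$ has density $r_\beta=\int h\prod_je^{-\xi_j}d\xi$ for the optimal $h$. Let $r$ be any bounded probability density with uniform marginals on the generators. Then $h=r(x)\prod_j\xi_j$ satisfies the constraints, and Jensen's inequality gives

$$\int\beta\,r_\beta^{\,p}\,dx\le\Gamma(p+1)^k\int\beta\,r^p\,dx .\tag{17}$$

By a copula we mean a probability on $[0,1]^2$ with uniform marginals.

**Theorem 10** *Consider a strictly balanced model, and two variables $u,v$ which share no generator. Let $Q$ be Lebesgue measure and $\alpha>0$. For every copula $\nu$ there is a sequence of grids with vanishing mesh along which $G^{(n)}$ converges in law to $DI(\alpha R)$, where*

$$R(dx)=\nu(dx_u,dx_v)\,dx_{V\setminus\{u,v\}} .$$

**Proof.** Fix an integer $m$ and a permutation $\tau$ of $\{1,\dots,m\}$. Put $I=\lceil mx_u\rceil$ and $I'=\tau(\lceil mx_v\rceil)$. Apply (17) with $\beta=K^{I-I'}$, where $K>1$, and $r=m1\{I=I'\}$. The marginals of $r$ on the generators are uniform, since none contains both $u$ and $v$. We get

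$$K\int_{\{I>I'\}}r_\beta^{\,p}\,dx\le\Gamma(p+1)^km^{p-1}.$$

So $R_\beta(I>I')\to0$ as $K\to\infty$. Under $R_\beta$ both $I$ and $I'$ are uniform, so they have the same mean and $R_\beta(I<I')\le mR_\beta(I>I')$. Thus each of the $m$ squares $\{I=I'=i\}$ has mass tending to $1/m$. By uniqueness, $R_\beta$ is invariant under translations modulo $1$ of the other coordinates. It is therefore the product of its marginal on $(x_u,x_v)$ and Lebesgue measure.

Now divide $[0,1]^2$ into $l\times l$ equal squares. Approximate the matrix of their $\nu$-masses by a nonnegative rational matrix with the same row and column sums. If $m$ is a common denominator and a multiple of $l$, we can choose $\tau$ so that each large square contains exactly the prescribed fraction of the $m$ small ones. Taking $l$ and then $K$ large, we can bring $R_\beta$ arbitrarily close to $R$ in the weak topology.

The Laplace functional in (16) shows that the law of a Dirichlet process depends weakly continuously on its parameter measure. A diagonal choice of $\beta$ and $n$ gives the required grids. ■

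Every table in the model makes $u$ and $v$ conditionally independent given the other variables. The limiting prior predictive law $R$ does so only when $\nu$ is the product copula. Read in the transformed coordinates, the proof also shows that this independence can fail on uniform grids, with $Q$ a product of step densities.

We finally turn to arbitrary hierarchical models. For two generators, the convergence in the next theorem is that of [2], where it is proved by coupling under a continuity assumption.

**Theorem 11** *Fix $\alpha>0$. For a hierarchical model the following are equivalent:*

*i) the model is decomposable;*

*ii) for every probability $Q$ on $[0,1]^V$ which is equivalent to the product of its one-dimensional marginals, atoms being allowed, the discrete approximations converge in law to the same limit along all sequences of grids with vanishing mesh.*

**Proof.** Assume i). Order the generators so that, for $j\geq2$, the set $S_j=C_j\cap(C_1\cup\dots\cup C_{j-1})$ is contained in some $C_{i(j)}$ with $i(j)<j$. The law of $G^{(n)}$ is hyper Dirichlet [13, Proposition 4.1]. That is [3], the table factorizes as $G_{C_1}\prod_{j\ge2}G_{C_j|S_j}$ with independent factors, and each $G_{C_j}$ is Dirichlet with the discretization of $\alpha Q_{C_j}$ as its parameter.

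Fix a sample size $t$. Let $\nu_j$ be the law on $([0,1]^{C_j})^t$ of a sample of size $t$ from $DI(\alpha Q_{C_j})$. The laws $\nu_j$ and $\nu_{i(j)}$ agree on the coordinates in $S_j$. By the independence of the factors, the law of the cells of a sample of size $t$ from $G^{(n)}$ is the Markov combination of the discretizations of $\nu_1,\dots,\nu_k$.

Consider the integral of $\prod_jf_j$ under this sample law, where $f_j$ is continuous on $([0,1]^{C_j})^t$. Up to $o(1)$, we may replace each $f_j$ by a function which is constant on cells. The integral is then computed by eliminating $j=k,\dots,2$ in turn. At step $j$ we take the conditional expectation of $f_j$ under $\nu_j$, given the cells of the coordinates in $S_j$, and multiply it into $f_{i(j)}$. At the end we integrate against $\nu_1$.

On square integrable functions of the coordinates in $S_j$, conditioning on cells converges strongly to the identity. Indeed it is a contraction, and it converges on continuous functions because the mesh vanishes. By induction, the uniformly bounded functions produced by the elimination converge in $L^2$ to those obtained by conditioning on the coordinates themselves. So the integral has a limit which does not depend on the grids.

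By the Stone–Weierstrass theorem, the sample laws of every size converge to limits which do not depend on the grids. The space of distributions on the cube is compact, and a law on it is determined by its sample laws. This proves ii).

For the converse, first let the model be strictly balanced and let $Q$ be Lebesgue measure. Apply (17) with $\beta_v=K>1$ on $(1/2,1]$, $\beta_v=1$ elsewhere, and

$$r(x)=1-\prod_{v\in V}\operatorname{sign}(x_v-1/2).$$

This density has uniform marginals on all proper subsets of $V$, and it vanishes on $A=(1/2,1]^V$. Since $\beta=K^d$ on $A$ and $\beta\le K^{d-1}$ elsewhere, $R_\beta(A)\to0$ as $K\to\infty$. For large $K$, the limit $DI(\alpha R_\beta)$ thus differs from the limit $DI(\alpha Q)$ on uniform grids.

Now take any non-decomposable model, and join two variables when they share a generator. If this graph has a chordless cycle of length at least four, let $V'$ be its vertex set. Otherwise some complete set lies in no generator. Let $V'$ be a minimal such set, so that $|V'|\ge3$. The maximal sets among the $C_j\cap V'$ are the edges of the cycle in the first case, and all subsets of $V'$ of size $|V'|-1$ in the second. By Remark 1 they form a strictly balanced model on $V'$.

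Let $Q$ be the product of Lebesgue measure on the coordinates in $V'$ and of point masses on the others. Each of the other variables has a single level, so the discrete approximations are those of the model on $V'$. We have just seen that their limit depends on the grids, and ii) fails. ■
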